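\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,a4wide}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{How Far Can Random Intersection Trees Be Improved?\\
\large The exact parallel cost of finding an interaction of any order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Intersection Trees find an interaction of prevalence $\theta$ among $p$ binary variables of frequency $\delta$ at a cost of about $p^\tau$, where $\tau=\log\theta/\log\delta$, whatever the order of the interaction. We ask how much of this exponent is necessary. We consider parallel procedures with shared memory and unlimited local computation that take $o(\log p/\log\log p)$ steps. This class contains Random Intersection Trees, exhaustive search and bounded-depth circuits. For every joint law of a class label and a fixed number of signal variables, hidden among independent noise, we determine the exact exponent of the number of processors needed to locate each signal variable. The lower bound is unconditional and holds at every sample size. It follows that, for every such law, the better of exhaustive search and Random Intersection Trees is within $O(1/\log(1/\delta))$ of the optimal exponent at each stage of the search. In the worst case over interactions of prevalence $\delta^\tau$, the exponent $\tau$ can be lowered by $(\lceil\tau\rceil-\tau+o(1))\,\delta/\log(1/\delta)$ as $\delta\to0$, and by no more.
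\end{abstract}

\section{Introduction}

We study the cost of finding a small set $S$ of binary predictors that act jointly on a class label, when they are hidden among $p$ predictors in all. Suppose that in class~1 each variable is active with probability $\delta$, that the variables of $S$ are active together with probability $\theta$, and that the others are independent noise. Exhaustive search costs $p^{|S|}$. \citet{SM} showed that their \emph{Random Intersection Trees}, which intersect randomly drawn observations, recover $S$ at a cost of $p^{\tau+o(1)}$, where
\begin{equation}\label{eq:tau}
\tau=\frac{\log\theta}{\log\delta}.
\end{equation}
This exponent does not involve $|S|$ and need not be an integer. Our aim is to find out whether it belongs to the method or to the problem.

For pairs of variables, much is known about methods that hash each variable separately and compare those that collide. \citet{MNP}, \citet{Dub} and \citet{ALRW} bound the performance of such methods using hypercontractive and related inequalities. For sparse data, \citet{CP} analyse a branching process closely related to Random Intersection Trees and give a lower bound for hashing. \citet{AK} obtain sharp exponents by replacing intersections with supermajorities. \citet{TMS} prove that their pairwise search is optimal within a family of random projections. These lower bounds prescribe the form of the algorithm. For interactions of higher order the right form is not evident: one can enumerate some variables, stratify on them, hash tuples of the others, and use each variable found to look for the next.

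Circuit complexity gives bounds that restrict only the depth of a computation. \citet{BH} and \citet{Bea} treat parallel machines with shared memory. \citet{Ros} introduced the method of planting a structure and locating the first gate that depends on a large part of it; see also \citet{LRR}. Recently \citet{CLSS} and \citet{Chu} showed that exhaustive search is essentially optimal in bounded depth for $k$-Orthogonal Vectors, and \citet{Lin} gave bounds for this problem, $k$-XOR and $k$-SUM. Planted versions of the last two are treated in \citet{PX}. These problems ask for a relation that holds in every observation. The bounds do not describe how the cost varies with the strength of a statistical signal, which is what \eqref{eq:tau} expresses.

A simple example shows what is at stake. Three variables are each active in one per cent of the observations of class~1 and are pairwise independent, but all three are active with probability $10^{-5}$ rather than $10^{-6}$. Exhaustive search costs $p^3$ and Random Intersection Trees cost $p^{2.5}$. Our results show that every parallel procedure taking $o(\log p/\log\log p)$ steps needs more than $p^{2.45}$ processors, however many observations it has. With fewer, it cannot even produce a list of $o(p)$ variables that is likely to contain one of the three.

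We describe the data and the procedures in Section~\ref{sec:model}. Section~\ref{sec:complexity} gives the exact exponent for every signal variable of every interaction. The lower bound combines Rossman's method with a conditional form of the inequalities used for hashing. In Section~\ref{sec:sparse} we evaluate the exponent and compare it with \eqref{eq:tau}. Section~\ref{sec:discussion} explains why some restriction on the procedures is needed. Proofs are in the appendix.

\section{Shallow parallel search}\label{sec:model}

Fix $\delta\in(0,1/2]$ and write $[s]=\{1,\ldots,s\}$. Let $Q$ denote the law of a vector of independent Bernoulli($\delta$) variables, of whatever length the context requires. Fix a law $P$ for $(Y,\xi_1,\ldots,\xi_s)\in\{0,1\}^{s+1}$, where $Y$ is the label and the $\xi_j$ are the \emph{signal variables}. We assume only that no $\xi_j$ is itself noise, that is, Bernoulli($\delta$) and independent of the rest of the vector.

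The data are $n$ labels and an $n\times p$ binary matrix. Distinct positions $\iota_1,\ldots,\iota_s\in[p]$ are drawn uniformly, and $S=\{\iota_1,\ldots,\iota_s\}$. Given the positions, the observations are independent. In each of them the label and the entries in positions $\iota_1,\ldots,\iota_s$ have law $P$, and the other entries are drawn independently from $Q$. We let $p\to\infty$ with $P$ and $\delta$ fixed and known.

A \emph{$(W,T)$-procedure} has $W\ge p$ processors and an unlimited supply of memory cells, initially blank. All processors know the labels and a common random seed. Processor $k\le p$ also knows the whole of column $k$. There are $T$ steps, each designated in advance as one of two kinds.
\begin{itemize}
\item In a \emph{read step}, each processor addresses one cell and learns its content.
\item In a \emph{write step}, each processor may address one cell and send it a message. If several address the same cell, the one with the smallest index prevails. Its message, its index and the step number replace the old content.
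\end{itemize}
Addresses and messages are arbitrary functions of what the processor knows, and messages may have any length. At the end, processor 1 returns a set $\hat S$ of variables. This is the ideal parallel machine of \citet{BH}, with whole columns as inputs. We call a procedure \emph{shallow} if $T=o(\log p/\log\log p)$. A limit of about this size is needed, since in $O(\log p)$ steps one processor can collect all the data.

Exhaustive search is a $(p^s,O(1))$-procedure. A circuit of depth $d$ with $W$ wires and AND, OR and NOT gates of unbounded fan-in gives an $(O(W+p),O(d))$-procedure, with one processor for each wire.

Random Intersection Trees also fit, although the trees have depth of order $\log p$. Once the trees and the indices of the sampled observations are fixed, the leaves containing variable $k$ are determined by column $k$ alone. There are $p^{\tau+o(1)}$ leaves, each containing $p^{o(1)}$ variables. One processor for each incidence of a variable and a leaf can write the variable into one of a few cells reserved for the leaf, and further processors can inspect these cells. This takes a bounded number of steps. Algorithm~\ref{alg:stage} below generalises this implementation.

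\section{Computational complexity}\label{sec:complexity}

How many processors are needed to locate a given signal variable? Suppose that the variables indexed by a proper subset $K$ of $[s]$ have already been found. A value of $(Y,\xi_K)$ with positive probability will be called a \emph{stratum}. The cost of finding another variable depends on three things.

\begin{itemize}
\item \textbf{Silent sets.} A set $A\subseteq[s]\setminus K$ is \emph{silent} if $\xi_A$ has law $Q$ in every stratum, and \emph{informative} otherwise. Subsets of silent sets are silent, and $[s]\setminus K$ is informative.

\item \textbf{Critical pairs.} A pair $(A,B)$ of silent sets is \emph{critical} if $A\cup B$ is informative. The sets may overlap. We write
\[
C=A\cap B,\quad A'=A\setminus B,\quad B'=B\setminus A,\quad a=|A'|\ge1,\quad b=|B'|\ge1 .
\]
For each value $x$ of $(Y,\xi_{K\cup C})$ with positive probability, let $P_x$ be the conditional law of $(\xi_{A'},\xi_{B'})$. Both of its marginals are $Q$.

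\item \textbf{Strength of dependence.} Let $\cR$ be the set of $(\alpha,\beta)\in[0,\infty)^2$ such that
\begin{equation}\label{eq:ribbon}
\E_{P_x}\{f(\xi_{A'})^\alpha g(\xi_{B'})^\beta\}\le(\E_Qf)^\alpha(\E_Qg)^\beta
\end{equation}
for all $x$ and all positive functions $f,g$. For a single law this is the hypercontractivity region of \citet{AG}. By the inequalities of Jensen and H\"older, $\cR$ is a compact convex subset of $[0,1]^2$ containing the segment $\alpha+\beta=1$. Hence
\[
h(A,B):=\max_{(\alpha,\beta)\in\cR}(a\alpha+b\beta)
\]
lies between $\max(a,b)$ and $a+b$.
\end{itemize}

Put $\kappa(K)=1$ if some singleton is informative, and otherwise
\begin{equation}\label{eq:kappaK}
\kappa(K)=\min_{(A,B)\text{ critical}}\{|A\cap B|+h(A,B)\}.
\end{equation}
Splitting a minimal informative set into two parts shows that
\begin{equation}\label{eq:brute}
1\le\kappa(K)\le|J|\quad\text{for every informative }J.
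\end{equation}
The exponent of the $j$th signal variable is
\begin{equation}\label{eq:kappaj}
\kappa_j=\max_{K\subseteq[s]\setminus\{j\}}\kappa(K).
\end{equation}
A maximum over what is already known also appears in the leap complexity of \citet{ABM} and \citet{JMS}. Their quantities count variables, whereas \eqref{eq:kappaK} also reflects the size of the effect.

\begin{thm}\label{thm:lower}
Fix $\epsilon>0$ and let $T=o(\log p/\log\log p)$. For all sufficiently large $p$ and all $n$, every $(W,T)$-procedure that returns at most $m$ variables satisfies
\[
\pr(\iota_j\in\hat S)\le\frac{m}{p-s}+Wp^{-\kappa_j+\epsilon}+p^{-1+\epsilon},\qquad j\in[s].
\]
\end{thm}

Thus with $p^w$ processors, where $w<\kappa_j$, a shallow procedure is asymptotically no better at screening for the $j$th variable than a random guess. The next result shows that the threshold is exact.

\begin{thm}\label{thm:upper}
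For every $w\ge1$ and $\epsilon>0$ there is a constant $L$ such that, if $n\ge L\log p$, a $(p^{w+\epsilon},O(1))$-procedure achieves
\[
\{\iota_j:\kappa_j\le w\}\subseteq\hat S\subseteq S
\]
with probability tending to one. So does an ordinary sequential algorithm using $O(p^{w+\epsilon})$ operations.
\end{thm}

\paragraph{Where the exponent comes from.}
The following is an outline of the lower bound. At the start, no processor depends on more than one signal variable. If the output is to depend on an informative set, the two halves of a critical pair must at some time meet in a cell. Each half is distributed exactly as noise, and on noise a processor of a shallow procedure is sensitive to very few sets of columns. This costs a factor $p^{|C|}$ for the shared variables. Given these, the two halves reach a particular cell with probabilities of about $p^{-a}$ and $p^{-b}$, and \eqref{eq:ribbon} limits how often they reach it together.

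\paragraph{An algorithm that attains it.}
Algorithm~\ref{alg:stage} describes one stage of the search. A \emph{$J$-tuple} consists of one variable of each colour in $J$. A tuple is \emph{suspicious} if its empirical law in some stratum departs from $Q$. A \emph{test} draws a sample of observations and asks whether a tuple has a prescribed empirical law on it. Random intersections are the case in which that law is concentrated on the all-ones vector. The appendix gives the precise choices.

\begin{algorithm}[h]
\caption{One stage of the search, given the variables indexed by $K$}\label{alg:stage}
\begin{algorithmic}
\STATE If some singleton is informative, examine the variables one at a time. Otherwise take a critical pair $(A,B)$ attaining \eqref{eq:kappaK} and continue.
\STATE Give each remaining variable a random colour in $[s]$.
\FOR{each $C$-tuple}
\STATE Draw $D$ lists of tests, stratifying by the label, the known variables and the $C$-tuple.
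\STATE For each choice of one test from every list, form a \emph{bucket} holding the $A'$-tuples and $B'$-tuples that pass all $D$ tests.
\ENDFOR
\STATE Look for a $C$-tuple and a pair in one of its buckets that together are suspicious.
\RETURN a minimal suspicious subtuple.
\end{algorithmic}
\end{algorithm}

\section{Random Intersection Trees on sparse data}\label{sec:sparse}

We first compare $\kappa(K)$ with the exponents of the two simple methods. For $J\subseteq[s]\setminus K$, let $\theta_J$ be the largest probability of $\{\xi_J=\one\}$ in any stratum. Exhaustive search for $J$ has exponent $|J|$, and the exponent \eqref{eq:tau} for $J$ in the most favourable stratum is $\log\theta_J/\log\delta$. The best of these is
\[
\tau(K)=\min_{J\text{ informative}}\min\Big\{|J|,\ \frac{\log\theta_J}{\log\delta}\Big\}.
\]
If some singleton is informative, marginal screening applies and we put $\tau(K)=1$ instead.

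\begin{thm}\label{thm:instance}
For every law $P$ and every proper subset $K$ of $[s]$,
\[
\tau(K)-\frac{3s^2}{\log(1/\delta)}\le\kappa(K)\le\tau(K).
\]
\end{thm}

So when the data are sufficiently sparse, there is no interaction of a given order on which a shallow procedure has an appreciably smaller exponent than the better of the two simple methods.

\paragraph{The best guarantee at a given prevalence.}
For $\tau\ge1$, let $\kappa^*(\delta,\tau)$ be the supremum of $\max_j\kappa_j$ over all laws, with any number of signal variables, such that
\[
\pr(\xi_j=1\mid Y=1)=\delta\ \text{ for all }j,\qquad \pr(\xi=\one\mid Y=1)\ge\delta^\tau .
\]
This is the exponent needed to recover the whole interaction in the setting of \eqref{eq:tau}.

Our lower bounds on $\kappa^*$ come from one example. Let $\phi(1)=1$ and $\phi(0)=-\delta/(1-\delta)$, and put $\psi_k(x)=\prod_{l=1}^k\phi(x_l)$. Take
\[
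s=\lfloor\tau\rfloor+1,\qquad \Lambda=\delta^{\tau-s}-1\in(0,1/\delta-1].
\]
In the \emph{pure interaction}, $\xi$ has law $Q$ in class~0 and law $(1+\Lambda\psi_s)Q$ in class~1. Since $\phi$ has mean zero, every proper subset of the variables is silent, and the prevalence in class~1 is $\delta^\tau$. For $\tau=1$ this is the pair of identical variables with which \citet{SM} motivate their method. For $\tau=2.5$ and $\delta=0.01$ it is the example of our introduction.

For $\delta<1/2$ define
\[
\Psi_\delta(\tau)=\lfloor\tau\rfloor-1+\frac{\log\{1+(1-2\delta)\,\delta^{\lfloor\tau\rfloor-\tau-1}\}}{\log(1/\delta-1)}\ \ge\ \lfloor\tau\rfloor .
\]
When $\tau<2$ this is the supermajority exponent for pairs of \citet{AK}.

\begin{thm}\label{thm:worst}
Fix $\tau\ge1$, and let $s$ and $\Lambda$ be as above.
\begin{enumerate}
\item[(a)] For every $\delta<1/2$,
\[
s-\frac{s\log(1+\Lambda^{2/s})}{2\log(1/\delta-1)}\le\kappa^*(\delta,\tau)\le\Psi_\delta(\tau).
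\]
\item[(b)] If $\tau$ is not an integer, then $\kappa^*(\delta,\tau)=\Psi_\delta(\tau)$ for all sufficiently small $\delta$. For every $\tau$,
\[
\kappa^*(\delta,\tau)=\tau-\big(\lceil\tau\rceil-\tau+o(1)\big)\frac{\delta}{\log(1/\delta)}\qquad\text{as }\delta\to0 .
\]
\item[(c)] If $\delta=1/2$ and $s$ is even, the pure interaction has $\kappa_j=s\,2^{\tau-s}$ for every $j$.
\end{enumerate}
\end{thm}

For instance, part (a) gives $2.453<\kappa^*(0.01,2.5)<2.4992$. Part (c) concerns the noisy parity problem and shows that Theorem~\ref{thm:instance} needs sparsity. With $s=10$ and $\tau=9.5$, both simple methods have exponent at least $9.5$, while the optimum is about $7.07$.

\section{Discussion}\label{sec:discussion}

We have found the exact cost, for shallow procedures, of locating each variable of an interaction hidden in independent noise. On sparse data the answer is very nearly that given by random intersections. The largest possible gain on \eqref{eq:tau}, in the worst case, is at most of order $\delta/\log(1/\delta)$.

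The restriction to shallow procedures cannot simply be dropped. Using fast matrix multiplication, \citet{Val} finds a correlated pair of unbiased variables in time $O(p^{1.62})$ for any fixed correlation, whereas the exponent in Theorem~\ref{thm:worst}(c) with $s=2$ tends to 2 as the correlation weakens. The analogue of Theorem~\ref{thm:lower} for unrestricted sequential algorithms is therefore false. Our proof uses shallowness mainly through Lemma~\ref{lem:few}, which says that each intermediate quantity is sensitive to few columns. The long sums in Valiant's algorithm do not have this property.

We have kept $P$ and $\delta$ fixed as $p$ grows. It remains open what happens when $\delta$ decays polynomially in $p$, as is natural for text, or when the noise variables are dependent.

\section{Appendix}

We use two published results.

\emph{The switching lemma} (\citealp{Has}; \citealp[Section~4.4]{OD}). Take a formula in disjunctive normal form (DNF) whose terms have at most $w$ literals. Independently for each variable, leave it free with probability $q$ and otherwise fix it uniformly at random. The probability that the resulting function has no decision tree of depth at most $d$ is at most $(5qw)^d$.

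\emph{Biased hypercontractivity} (\citealp{Ole}; \citealp[Chapters~9 and~10]{OD}). Let $F$ be a function of independent Bernoulli($\pi$) variables, with coefficients $\hat F(J)$ in the orthonormal product basis. If $\pi<1/2$, $u=\log(1/\pi-1)$ and $1/2\le\alpha<1$, then
\begin{equation}\label{eq:hyper}
\sum_J\rho^{|J|}\hat F(J)^2\le\|F\|_{1/\alpha}^2,\qquad
\rho=\frac{\sinh\{(1-\alpha)u\}}{\sinh(\alpha u)}\ \ge\ e^{-u}\{e^{2(1-\alpha)u}-1\}.
\end{equation}
For $\pi=1/2$ the first inequality holds with $\rho=(1-\alpha)/\alpha$. For a single variable its left-hand side is $(\E F)^2+\rho\,\mathrm{Var}\,F$.

\paragraph{Proof of Theorem~\ref{thm:lower}}
Choose $K\not\ni j$ with $\kappa(K)=\kappa_j$. Since $W\ge p$ and $\kappa_j\le s$, we may assume that all singletons are silent and that $W\le p^s$. Condition on the seed, the labels, and the positions and columns of the variables in $K$. What remains is a deterministic procedure on $p-|K|$ columns. Until the last sentence of the proof we write $p$ for this number.

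Let $Z$ be a \emph{noise matrix}, meaning one with independent Bernoulli($\delta$) entries. Let $U_l$, $l\in[s]\setminus K$, be the remaining signal columns. For $J\subseteq[s]\setminus K$, let $Z[J]$ be $Z$ with column $\iota_l$ replaced by $U_l$ for each $l\in J$. The data are $Z[[s]\setminus K]$.

A \emph{register} is either $\Sigma_{i,t}$, everything known to processor $i$ after step $t$, or $M_{c,t}$, the content of cell $c$ after step $t$. For a function $R$ of the data, let $\dep(R)$ be the set of indices on which $J\mapsto R(Z[J])$ depends. Say that $R$ \emph{spans} $A$ if the restriction of this map to $J\subseteq A$ depends on every element of $A$. Then $R$ spans $\dep(R)$. Also, if some function of $R$ spans $A$, so does $R$.

\emph{Step 1: a critical pair meets in a cell.} Given $t$ and a critical pair $(A,B)$, define two events.
\begin{itemize}
\item[$F_c$:] either $M_{c,t-1}$ spans $A$, or some processor $i$ for which $\Sigma_{i,t}$ spans $A$ addresses $c$ in step $t$ on some input $Z[J]$ with $J\subseteq A$.
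\item[$G_c$:] $M_{c,t}$ spans $B$.
\end{itemize}
We claim that if $\dep(R)$ is informative for some register $R$, then $F_c\cap G_c$ occurs for some $t$, $c$ and $(A,B)$. Let $t$ be the first time at which there is such a register. Singletons are silent, so $t\ge1$.

Suppose step $t$ is a read step and the register is $\Sigma_{i,t}$. Let $c_1,\ldots,c_m$ be the cells that $i$ addresses in this step as $J$ varies. Let $R_k$ consist of $\Sigma_{i,t-1}$ together with, if the address is among $c_1,\ldots,c_k$, the content read. Each $R_k$ is a function of $\Sigma_{i,t}$. The set $\dep(R_0)$ is silent and $\dep(R_m)$ is informative. Take the first $k$ for which $\dep(R_k)$ is informative, and put $c=c_k$, $A=\dep(R_{k-1})$ and $B=\dep(M_{c,t})=\dep(M_{c,t-1})$. As $R_k$ is determined by $R_{k-1}$ and $M_{c,t}$, the pair $(A,B)$ is critical. As $\dep(\Sigma_{i,t-1})\subseteq A$, the address is the same on $Z[J]$ and on $Z[J\cap A]$. Hence $F_c\cap G_c$ occurs.

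Suppose instead that step $t$ is a write step and the register is $M_{c,t}$. Let $R_i$ equal $M_{c,t}$ if this was written in step $t$ by one of processors $1,\ldots,i$, and a dummy symbol otherwise. Each $R_i$ is a function of $M_{c,t}$, and $R_0$ is constant. The register $M_{c,t}$ is determined by $M_{c,t-1}$ and $R_W$. So if $\dep(R_W)$ is silent, we may take $A=\dep(M_{c,t-1})$ and $B=\dep(R_W)$. Otherwise take the first $i$ for which $\dep(R_i)$ is informative, and put $A=\dep(\Sigma_{i,t})=\dep(\Sigma_{i,t-1})$ and $B=\dep(R_{i-1})$. This pair is critical, because $R_i$ is determined by $\Sigma_{i,t}$ and $R_{i-1}$. Since $R_i$ and $R_{i-1}$ differ, processor $i$ writes to $c$ on some $Z[J]$, and so also on $Z[J\cap A]$. The claim follows.

\emph{Step 2: the probability of a meeting.} Fix $t$ and $(A,B)$. Let the positions $\iota_l$ now be independent and uniform. Add to $F_c$ the requirement that $\iota$ be injective on $A$, and to $G_c$ that it be injective on $B$. All positions are distinct with probability at least $1/2$, so bounds obtained in this way need only be doubled.

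Let $\mathcal F$ be generated by $Z$ and $(\iota_l,U_l)_{l\in C}$. Given $\mathcal F$, the event $F_c$ depends only on $(\iota_l,U_l)_{l\in A'}$, and $G_c$ only on $(\iota_l,U_l)_{l\in B'}$. The conditional joint law of these two collections is a product. It has one factor $P_x$ for each observation, and one factor for the independent positions, which satisfies \eqref{eq:ribbon} by Jensen's inequality.

A point of $\cR$ attaining $h(A,B)\ge\max(a,b)$ has $\alpha+\beta\ge1$. Moving it slightly towards $(1/2,1/2)$ gives $(\alpha,\beta)\in\cR\cap(0,1)^2$ with $\alpha+\beta\ge1$ and $a\alpha+b\beta\ge h(A,B)-\epsilon/2$. Put
\[
x_c=p^a\,\pr(F_c\mid\mathcal F),\qquad y_c=p^b\,\pr(G_c\mid\mathcal F),\qquad r=\lceil\beta/(1-\alpha)\rceil.
\]
By continuity, \eqref{eq:ribbon} holds for non-negative $f,g$. Applying it to one factor at a time, and then Young's inequality, we obtain
\begin{equation}\label{eq:meet}
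\pr(F_c\cap G_c\mid\mathcal F)\le p^{-a\alpha-b\beta}x_c^\alpha y_c^\beta\le p^{-a\alpha-b\beta}(x_c+y_c+y_c^r).
\end{equation}

Because $A$ is silent, the columns $U_l$, $l\in A$, are independent noise columns. By Lemma~\ref{lem:few} below, a given $\Sigma_{i,t}$ therefore spans $A$ with probability at most $p^{-|A|+o(1)}$, and the expected number of $c$ for which $M_{c,t-1}$ spans $A$ is at most $Wp^{-|A|+o(1)}$. Each processor addresses at most $2^{|A|}$ cells as $J\subseteq A$ varies. Thus $\sum_c\E x_c\le Wp^{-|C|+o(1)}$.

For $y_c$, fix an injective value of $(\iota_l)_{l\in C}$; at other values $y_c=0$. Let $Z'$ have $U_l$ in column $\iota_l$ for $l\in C$, and fresh noise elsewhere. It is a noise matrix independent of $Z$. Let $N_c$ be the number of injective extensions of $\iota$ from $C$ to $B$ such that $M_{c,t}$ is sensitive to $\iota(B)$, in the sense of Lemma~\ref{lem:few}. Because $B$ is silent, $y_c=\E(N_c\mid\mathcal F)$, and so $\E y_c^k\le\E N_c^k$ for $k\in\{1,r\}$.

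Now $N_c^k$ counts $k$-tuples of extensions. The register $M_{c,t}$ is sensitive to the union of their images, a non-empty set of size at most $rs$. Each such set arises from boundedly many choices of $(\iota_l)_{l\in C}$ and of the extensions. Averaging over the $p^{|C|}$ values of $(\iota_l)_{l\in C}$ and applying Lemma~\ref{lem:few} gives $\sum_c\E y_c^k\le Wp^{-|C|+o(1)}$.

Sum \eqref{eq:meet} over $c$, $t$ and $(A,B)$. By Step~1, except with probability $Wp^{-\kappa(K)+\epsilon/2+o(1)}$, the set $\dep(R)$ is silent for every register $R$.

\emph{Step 3: the output.} If $\dep(\Sigma_{1,T})$ is a non-empty silent set $A$, then $\Sigma_{1,T}$ spans $A$. As in Step~2, this has probability at most $p^{-1+o(1)}$. If $\dep(\Sigma_{1,T})$ is empty, the output equals the output on $Z$, which is independent of $\iota_j$. In the original notation, the output on $Z$ contains $\iota_j$ with probability at most $m/(p-s)$. \qed

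\begin{lem}\label{lem:few}
Fix $k$, and take a deterministic shallow procedure with $W\le p^{O(1)}$. Let $Z,Z'$ be independent noise matrices, and let $Z^J$ be $Z$ with the columns in $J\subseteq[p]$ taken from $Z'$. Call $R$ \emph{sensitive} to $I$ if the map $J\mapsto R(Z^J)$, $J\subseteq I$, depends on every element of $I$. Consider only sets with $1\le|I|\le k$. Then, uniformly in $n$, $i$, $t$ and the procedure,
\[
\E\,\#\{I:\Sigma_{i,t}\text{ is sensitive to }I\}\le p^{o(1)},\qquad
\E\,\#\{(c,I):M_{c,t}\text{ is sensitive to }I\}\le Wp^{o(1)}.
\]
\end{lem}

\begin{proof}
Draw two independent noise matrices and condition on them. For $y\in\{0,1\}^p$, run the procedure on the matrix whose $l$th column comes from the first or the second according to $y_l$. Registers become functions of $y$. If $y^*$ is uniform, we may take $Z$ and $Z'$ to be the matrices selected by $y^*$ and by its complement. Then $Z^J$ is selected by the point $y^J$ obtained from $y^*$ by flipping the coordinates in $J$.

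We first simplify all registers by random restrictions, following \citet{BH}. Let $d=\lceil L\log p\rceil$ for a large constant $L$, and $q=1/(320d)$. Put $V_0=[p]$, and form $V_{t+1}$ by keeping each element of $V_t$ independently with probability $q$. Let $\Omega_t$ be the subcube of points that agree with $y^*$ outside $V_t$. A function has \emph{width} at most $w$ on a subcube if each point has a \emph{certificate}: at most $w$ coordinates whose values there force the value of the function on the subcube. Each level set is then a DNF of width $w$ and fills at least a fraction $2^{-w}$ of the subcube, so the function takes at most $2^w$ values.

We claim that, except with probability $3T^2W^22^{-d}$, for every $t$ all registers at time $t$ have width at most $2d$ on $\Omega_t$. This holds for $t=0$. Suppose it holds up to time $t<T$. On $\Omega_t$ at most $TW4^d$ cells are addressed in steps $1,\ldots,t+1$, and the rest stay blank. For each addressed cell $c$, let $E_{c,i}$ be the event that one of processors $1,\ldots,i$ writes to $c$ in step $t+1$. These events, and the level sets at time $t$ of the processors and the addressed cells, form at most $3TW^216^d$ DNFs of width $2d$. By the switching lemma, all of them have decision trees of depth at most $d$ on $\Omega_{t+1}$, except with probability $3TW^216^d32^{-d}$.

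Each register at time $t+1$ is then certified by two certificates of size at most $d$. After a read, use those of the processor's previous knowledge and of the cell it addresses. For a cell $c$ at which processor $i$ prevails, use those of $\Sigma_{i,t}$ and of the failure of $E_{c,i-1}$. For a cell to which nobody writes, use those of $M_{c,t}$ and of the failure of $E_{c,W}$. This proves the claim.

Assume the event in the claim. Fix a register $R$ and a certificate for it at each point of $\Omega_T$. Given $I\subseteq V_T$ with $|I|\le k$, start from $J=\emptyset$. While some element of $I\setminus J$ lies in the certificate at a point $y^{J'}$ with $J'\subseteq J$, add the least such element to $J$. Call the final $J$ the \emph{core} of $I$. Then
\[
R(y^{I'})=R(y^{I'\cap J})\qquad\text{for all }I'\subseteq I.
\]
Each addition is made from at most $2^{k+1}d$ candidates determined by the current $J$. So as $I$ varies there are at most $H=(1+2^{k+1}d)^k$ cores. If $R$ is sensitive to $I$, then $I$ is its own core. Hence $R$ is sensitive to at most $H$ sets $I\subseteq V_T$. Moreover $R$ takes at most $H$ values at the points $y^I$ with $I\subseteq V_T$ and $|I|\le k$. At most $TWH$ cells are therefore addressed at these points, and the other cells are blank at all of them.

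The two counts in the lemma, restricted to $I\subseteq V_T$, are thus at most $H$ and $TWH^2$. They are always at most $(p+1)^k$ and $2^kTW(p+1)^k$, so for large $L$ the exceptional event adds at most one to each expectation. Finally, each $I$ lies in $V_T$ with probability at least $q^{kT}$, independently of $y^*$. The lemma follows because $q^{-kT}TH^2=p^{o(1)}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}}
The tests are of the kind used for pairs by \citet{Dub} and \citet{AK}. We also use colour coding \citep{AYZ}, product filters \citep{BDGL} and isolation \citep{VV}. We prove the result with $9\epsilon$ in place of $\epsilon$.

\emph{Step 1: choice of tests.} Fix $K$ for which all singletons are silent, and a pair attaining \eqref{eq:kappaK}. Write $h=h(A,B)$ and $\kappa=|C|+h$. For each $x$ and each law $\mu\ll P_x$, with marginals $\mu_{A'}$ and $\mu_{B'}$, let
\[
v(x,\mu)=\big(\KL(\mu_{A'}\|Q),\ \KL(\mu_{B'}\|Q),\ \KL(\mu\|P_x)\big).
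\]
If $\alpha,\beta\ge0$ and $\alpha v_1+\beta v_2\le v_3$ for all these vectors, then $(\alpha,\beta)\in\cR$; this is half of a duality of \citet{CCE}. Indeed, for $f,g$ of mean one take $\mu\propto f^\alpha g^\beta P_x$. Then
\[
\log\E_{P_x}f^\alpha g^\beta=\alpha\E_\mu\log f+\beta\E_\mu\log g-v_3\le\alpha v_1+\beta v_2-v_3\le0 .
\]

It follows that $(a,b,h)$ lies in the closed convex cone generated by the $v(x,\mu)$ and by $(-1,0,0)$, $(0,-1,0)$ and $(0,0,1)$. Otherwise some functional $\alpha v_1+\beta v_2-\gamma v_3$ is non-positive on the cone and positive at $(a,b,h)$. Here $\alpha,\beta,\gamma\ge0$, and taking $\mu$ to be a point mass rules out $\gamma=0$. Scaling to $\gamma=1$ contradicts the definition of $h$. So there are finitely many $x_l$, $\mu_l$ and $\lambda_l>0$ such that $\bar v=\sum_l\lambda_lv(x_l,\mu_l)$ satisfies
\[
\bar v_1\ge a-\epsilon,\qquad \bar v_2\ge b-\epsilon,\qquad \bar v_3\le h+\epsilon .
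\]

\emph{Step 2: reduction to one stage.} Let $\eta>0$ be small, and use only the first $\lceil L\log p\rceil$ observations. For large $L$, Hoeffding's inequality and a union bound show that the following holds with probability tending to one. For every set of at most $2s$ variables, their joint empirical law with the label is pointwise within a factor $e^{\pm\eta}$ of the true law. We assume this from now on.

Suppose the variables found so far are $\iota(K)$. Call a tuple of at most $s$ other variables suspicious if, in some stratum, its empirical law is not pointwise within $e^{\pm2\eta}$ of $Q$. For small $\eta$, this happens exactly when its signal variables form an informative set. A minimal suspicious tuple therefore contains only signal variables, and we never add a false one.

If $\kappa_j\le w$ and $j\notin K$, then $\kappa(K)\le w$. Since there are at most $s$ stages, it suffices to find a suspicious tuple with probability $1-o(1)$ whenever $\kappa(K)\le w$. Informative singletons are found by examining every variable, so suppose there are none. A \emph{trial} guesses which index in $[s]$ each known variable has, and colours the other variables. It is abandoned if the guessed set has exponent above $w$, or if it exceeds the budgets below. With probability bounded away from zero, the guess is right and each remaining $\iota_l$ has colour $l$. We analyse such a trial. In it, no $A$-tuple or $B$-tuple is suspicious.

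\emph{Step 3: the buckets.} Fix an integer $D\ge(h+3\epsilon)/\epsilon$, and put $m_l=\lceil\lambda_l(\log p)/D\rceil$. Round $\mu_l$ to a law with denominator $m_l$, without enlarging its support. Given a $C$-tuple, a test draws, for each $l$, a sample of $m_l$ observations with replacement from those in which the label, the known variables and the $C$-tuple show $x_l$. An $A'$-tuple passes if for every $l$ its empirical law on the $l$th sample is the $A'$-marginal of the rounded $\mu_l$. The rule for $B'$-tuples is the same.

The probability that $m$ draws from a law $\nu$ have a given attainable empirical law $\mu$ lies between $(m+1)^{-2^s}e^{-m\KL(\mu\|\nu)}$ and $e^{-m\KL(\mu\|\nu)}$. Sampling from the data rather than from the true conditional law changes this by a factor of at most $e^{2\eta m}$. Take $\eta$ so small that $2\eta\sum_l\lambda_l\le\epsilon/2$. For large $p$, a test is then passed
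\begin{itemize}
\item by an $A'$-tuple with probability at most $p^{-(a-2\epsilon)/D}$, and by a $B'$-tuple with probability at most $p^{-(b-2\epsilon)/D}$;
\item by both halves of a non-suspicious $(A\cup B)$-tuple with probability at most $p^{-(a+b-4\epsilon)/D}$;
\item by both halves of $\iota(A\cup B)$ with probability at least $p^{-(h+2\epsilon)/D}$.
\end{itemize}

Let each of the $D$ lists contain $\lceil p^{(h+3\epsilon)/D}\rceil$ independent tests, and put $N=p^{\kappa+8\epsilon}$. There are $O(p^{\kappa+3\epsilon})$ buckets. Call the $A'$-tuples in a bucket its left entries and the $B'$-tuples its right entries. A \emph{pair} is a left and a right entry of one bucket, taken together with its $C$-tuple. The expected numbers of entries and of non-suspicious pairs are $O(p^{\kappa+7\epsilon})$. The third bound above and Markov's inequality give, with probability $1-o(1)$:
\begin{enumerate}
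\item[(i)] some bucket contains the pair $\iota(A\cup B)$;
\item[(ii)] there are at most $N$ entries and at most $N$ non-suspicious pairs;
\item[(iii)] $\iota(A)$ gives rise to at most $Np^{-|A|}$ entries, and $\iota(B)$ to at most $Np^{-|B|}$.
\end{enumerate}

For the sequential algorithm, run every test on every $A$-tuple and $B$-tuple. This costs $O(p^{\kappa+\epsilon}\log p)$, because $|A|,|B|\le\kappa$. The buckets containing a tuple form a product of $D$ lists, so the entries can be generated and sorted in time $Np^{o(1)}$. By (i) and (ii), a suspicious pair appears among the first $N+1$ examined. It remains to repeat the trial $\lceil\log p\rceil$ times.

\emph{Step 4: a bounded number of parallel steps.} Assign $\lceil Np^{-|A|}\rceil$ processors to each $A$-tuple. They read its columns and those of the known variables, and the $k$th takes charge of its $k$th entry, if there is one. Any further entries are dropped. Treat $B$-tuples in the same way. By (iii), a suspicious pair survives.

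Next keep buckets, left entries and right entries independently at three rates, each guessed from the first $O(\log p)$ powers of $1/2$. If $M\ge1$ objects are kept at a rate in $(1/(4M),1/(2M)]$, exactly one survives with probability at least $1/8$. Apply this to the buckets containing a suspicious pair, then to the left entries of the surviving bucket that have a suspicious partner, and then to the suspicious partners of the surviving entry. With probability $\Omega(\log^{-3}p)$ exactly one suspicious pair remains, and so at most $N+1$ pairs remain in all.

Let $m_L$ and $m_R$ be the numbers of left and right entries remaining in its bucket, rounded up to powers of two. Then $m_Lm_R\le4(N+1)$. We guess these numbers subject to this constraint, and are right with probability $\Omega(\log^{-2}p)$. Reserve $2m_L$ left cells and $2m_R$ right cells for each bucket, and let each entry write itself to a random cell on its side. A processor assigned to the bucket declares it \emph{active} if the first cell on each side is occupied. If so, it writes the name of the bucket to a random cell of a table of size $\lceil(N+1)/(m_Lm_R)\rceil$. For each table cell and each of the $4m_Lm_R$ choices of a left and a right cell, one processor reads the name and the two entries, and checks the pair. This uses $O(N)$ processors.

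With probability bounded away from zero, the bucket of the suspicious pair is active and both entries of the pair are alone in their cells. Any other bucket with $M$ pairs is active with probability at most $M/(4m_Lm_R)$. So the probability that another active bucket chooses the same table cell is at most $1/4$. A trial therefore succeeds with probability $\Omega(\log^{-5}p)$. Run $\lceil\log^6p\rceil$ trials side by side, and select a successful one with a single write. \qed

\paragraph{Proof of Theorem~\ref{thm:instance}}
We may assume that all singletons are silent, so that $s\ge2$ and $\theta_J\le\delta$ for non-empty $J$. The upper bound follows from \eqref{eq:brute} and Lemma~\ref{lem:pair} below.

For the lower bound write $\tau=\tau(K)$ and $\ell=\log(1/\delta)$. Every $J$, silent or not, has $\theta_J\le\delta^{\min(|J|,\tau)}$. Take a critical pair, and put
\[
\alpha_0=\frac{\tau-|C|}{a+b},\qquad \alpha=\alpha_0-\frac{3s}{\ell}.
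\]
Since $A\cup B$ is informative, $\alpha_0\le1$. It suffices to show that $h(A,B)\ge(a+b)\alpha$. This is clear if $\alpha\le1/2$. So suppose $\alpha>1/2$, which forces $\ell>6s$. We show that $(\alpha,\alpha)\in\cR$.

Write $|y|$ for the number of ones in $y$. If the value of $\xi_C$ in $x$ has $k$ ones, then
\[
P_x(y,z)\le2^s\delta^{\min(k+|y|+|z|,\,\tau)-k}\le2^s\delta^{\min(|y|+|z|,\,\tau-|C|)}\le2^s\delta^{\alpha_0(|y|+|z|)} .
\]
Let $F=f^\alpha$, $\bar F=F-\E_QF$ and $m(F)=\max_{y\ne0}\delta^{\alpha|y|}|\bar F(y)|$. For $y\neq0$ we have $\delta^{\alpha_0|y|}|\bar F(y)|\le e^{-3s}m(F)$. Since $\bar F$ has mean zero,
\[
|\bar F(0)|\le2^s\sum_{y\ne0}\delta^{|y|}|\bar F(y)|\le4^se^{-3s}m(F).
\]
The same bounds hold for $G=g^\alpha$. Summing over the at most $2^s$ points $(y,z)$ gives
\begin{equation}\label{eq:cov}
\E_{P_x}FG-\E_QF\,\E_QG=\E_{P_x}\bar F\bar G\le64^se^{-6s}m(F)m(G)\le\tfrac12\,4^{-s}m(F)m(G).
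\end{equation}

Let $y$ attain $m(F)$, and put $\pi=Q(y)\in[2^{-s}\delta^{|y|},\delta]$. Apply \eqref{eq:hyper} to the conditional expectation of $F$ given the indicator of $\{y\}$. This function has variance at least $\pi\bar F(y)^2$ and norm at most that of $F$. Here $u\ge\ell/2$, so $2(1-\alpha)u\ge3s$ and $\rho\ge\frac12e^{-(2\alpha-1)u}\ge\frac12\pi^{2\alpha-1}$. Therefore
\[
(\E_QF)^2+\tfrac12\,4^{-s}m(F)^2\le\|F\|_{1/\alpha}^2,
\]
and likewise for $G$. By \eqref{eq:cov} and the Cauchy--Schwarz inequality, $\E_{P_x}FG\le\|F\|_{1/\alpha}\|G\|_{1/\alpha}$. This is \eqref{eq:ribbon}. \qed

\begin{lem}\label{lem:pair}
Suppose $1\le w<|J|$ and $\theta_J\ge\delta^w$. Then $\kappa(K)\le w$. If $\delta<1/2$, then also $\kappa(K)\le\Psi_\delta(w)$.
\end{lem}

\begin{proof}
Let $m=\lfloor w\rfloor$. By \eqref{eq:brute} we may assume that all sets of size at most $m$ are silent. Take two subsets $A,B$ of $J$ of size $m$ with $|A\cup B|=m+1$. They form a critical pair with $a=b=1$, because $\theta_J>\delta^{m+1}$. Let $x$ consist of a stratum attaining $\theta_J$ and the value $\xi_C=\one$. Then $P_x$ is symmetric, with
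\[
\vartheta:=P_x(1,1)\ge\delta^{w-m+1},\qquad P_x(0,0)=1-2\delta+\vartheta .
\]
By symmetry and H\"older's inequality, \eqref{eq:ribbon} holds for this $x$ with $\alpha=\beta=h/2$, where $h=h(A,B)\geq1$. Letting $f=g$ tend to the indicator of $\{1\}$ gives $\vartheta\le\delta^h$, so $m-1+h\le w$.

If $\delta<1/2$, put $u=\log(1/\delta-1)$ and take $f=g$ with $f(1)=e^u$ and $f(0)=e^{-u}$. This function has mean one. With $z=e^{hu}>1$, inequality \eqref{eq:ribbon} reduces to $(z-1)\{\vartheta z-P_x(0,0)\}\le0$. Hence $e^{hu}\le1+(1-2\delta)/\vartheta$, and $m-1+h\le\Psi_\delta(w)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:worst}}
We begin with the upper bound in (a). Take any law allowed in the definition of $\kappa^*$. If $K\ne\emptyset$, let $J$ be a minimal informative set. Removing one element leaves a silent set, so
\[
\delta^\tau\le\pr(\xi_K=\one\mid Y=1)\,\delta^{|J|-1}\le\delta^{|J|}.
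\]
By \eqref{eq:brute}, $\kappa(K)\le\lfloor\tau\rfloor$. If $K=\emptyset$, use \eqref{eq:brute} when there are at most $\tau$ signal variables, and Lemma~\ref{lem:pair} otherwise. In all cases $\kappa(K)\le\Psi_\delta(\tau)$.

From now on take the pure interaction and $K=\emptyset$, and note that $\kappa_j\ge\kappa(\emptyset)$. Every critical pair has $|C|+a+b=s$, and $P_x=(1+\lambda_x\psi_a\psi_b)Q$ with $|\lambda_x|\le\Lambda$. With unmarked expectations taken under $Q$,
\begin{equation}\label{eq:pure}
\E_{P_x}FG\le\E F\,\E G+\Lambda\,|\E F\psi_a|\,|\E G\psi_b|\le N_a(F)N_b(G),
\end{equation}
where $N_a(F)^2=(\E F)^2+\Lambda(\E F\psi_a)^2$. Write $u=\log(1/\delta-1)$, so that $\E\psi_a^2=e^{-au}$.

\emph{Part (a).} Put $k=a+b$ and $\alpha=1-\log(1+\Lambda^{2/k})/(2u)$. We claim that $h(A,B)\ge k\alpha$, and may assume $\alpha>1/2$. In \eqref{eq:hyper} we then have $\rho e^u\ge\Lambda^{2/k}$. Keeping only the constant and top coefficients gives
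\[
(\E F)^2+\Lambda^{2a/k}(\E F\psi_a)^2\le\|F\|_{1/\alpha}^2 ,
\]
and similarly for $G$. The first inequality in \eqref{eq:pure} and Cauchy--Schwarz show that $(\alpha,\alpha)\in\cR$. So $|C|+h(A,B)\ge s-k\log(1+\Lambda^{2/k})/(2u)$. Finally, $(1+\Lambda^{2/k})^{k/2}$ increases with $k$, and $k\le s$.

\emph{Part (b).} Call $e$ \emph{admissible} for $a$ if $N_a(F)\le\|F\|_{1/\alpha}$ for all positive $F$, where $\alpha=1-e/a$. If $e_a$ and $e_b$ are admissible for $a$ and $b$, then \eqref{eq:pure} gives
\begin{equation}\label{eq:adm}
|C|+h(A,B)\ge s-e_a-e_b .
\end{equation}

For $a=1$ we have $N_1(F)^2=(\E F)^2+\Lambda e^{-u}\,\mathrm{Var}\,F$. In \eqref{eq:hyper}, the equation $\rho=\Lambda e^{-u}$ is solved by the $\alpha\in[1/2,1)$ with
\[
e^{2\alpha u}=\frac{e^{2u}+\Lambda}{1+\Lambda}=1+(1-2\delta)\,\delta^{s-\tau-2}.
\]
Thus $e_1=\{s-\Psi_\delta(\tau)\}/2$ is admissible. Write $\sigma=s-\tau\in(0,1]$ and $\ell=\log(1/\delta)$. Then
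\[
2e_1=\sigma+\frac{(2-\sigma)\log(1-\delta)-\log(1-2\delta+\delta^{2-\sigma})}{u}.
\]
This equals $\sigma+(\sigma+o(1))\delta/\ell$ if $\sigma<1$, and equals $\sigma$ if $\sigma=1$.

For $a\ge2$, Lemma~\ref{lem:block} below gives an admissible $e_a$ with $2e_a\le\sigma+\delta^{3/2}/\ell$. If $\tau$ is not an integer, then $e_a\le e_1$ for small $\delta$, and \eqref{eq:adm} yields $\kappa(\emptyset)\ge s-2e_1=\Psi_\delta(\tau)$. If $\tau$ is an integer, it yields $\kappa(\emptyset)\ge\tau-\delta^{3/2}/\ell$, while $\Psi_\delta(\tau)=\tau$. Both assertions follow.

\emph{Part (c).} Now $\psi_a$ is a uniform sign. Put $\alpha=1/(1+\Lambda)=2^{\tau-s}$. Applying \eqref{eq:hyper} to $\E(F\mid\psi_a)$ gives $N_a(F)\le\|F\|_{1/\alpha}$. So every critical pair has $|C|+h(A,B)\ge|C|+(a+b)\alpha\ge s\alpha$.

Conversely, take $a=b=s/2$. By symmetry and convexity, $h(A,B)$ is attained at a point $(\gamma,\gamma)$. For $Y=1$ and $f=g=1+\zeta\psi_a$, the left-hand side of \eqref{eq:ribbon} is $1+\zeta^2\{\gamma(\gamma-1)+\Lambda\gamma^2\}+O(\zeta^3)$ as $\zeta\to0$. Hence $\gamma\le\alpha$, and $\kappa(\emptyset)=s\alpha$. The first successful stage of Algorithm~\ref{alg:stage} returns all of $S$, so Theorem~\ref{thm:lower} shows that $\kappa_j\le\kappa(\emptyset)$. \qed

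\begin{lem}\label{lem:block}
Fix $a\ge2$ and $\sigma\in(0,1]$, and let $\Lambda=\delta^{-\sigma}-1$. Define $e_a$ by $\delta^{2e_a}=\delta^\sigma/(1+\delta^{3/2})$. Then $e_a$ is admissible for $a$ when $\delta$ is sufficiently small.
\end{lem}

\begin{proof}
Let $r=a/e_a$, the exponent conjugate to $1/\alpha$. For small $\delta$ we have $3\le r\le2a/\sigma$. Write $\psi=\psi_a$. It suffices to prove that, for all real $z$,
\begin{equation}\label{eq:dual}
\E|1+z\psi|^r\le\Gamma:=(1+z^2/\Lambda)^{r/2}.
\end{equation}
Indeed, H\"older's inequality then gives $\E F(1+z\psi)\le\|F\|_{1/\alpha}(1+z^2/\Lambda)^{1/2}$, and $z=\Lambda\,\E F\psi/\E F$ yields $N_a(F)\le\|F\|_{1/\alpha}$.

Put $d=\delta^{e_a}$ and $w=d|z|$. Then
\[
d^r=\delta^a,\qquad d^2(1+\Lambda)=\frac1{1+\delta^{3/2}},\qquad \delta\le2d^2,\qquad \Gamma\ge(1+w^2)^{r/2}.
\]
Implied constants below depend only on $a$ and $\sigma$. We have $\E\psi=0$ and $\E|\psi|^k=\delta^a\{1+e^{-(k-1)u}\}^a$. The latter is $O(\delta^a)$ for $k\ge1$, and is $\delta^a\{1+O(\delta^2)\}$ for $k=r$. The elementary bound $|1+v|^r\le1+rv+|v|^r+O(v^2+|v|^{r-1})$ therefore gives
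\begin{equation}\label{eq:moment}
\E|1+z\psi|^r\le1+w^r+O(dw^2+dw^{r-1}+\delta^2w^r).
\end{equation}

If $w\le1$, the right-hand side of \eqref{eq:moment} is at most $1+\frac32w^2$ for small $\delta$. This is at most $\Gamma$ by Bernoulli's inequality.

If $1\le w\le c_0/d$, the error term in \eqref{eq:moment} is $O(c_0+c_0^2\delta)\,w^{r-2}$. For a small enough constant $c_0>0$, the right-hand side is then at most $w^r+\frac32w^{r-2}\le w^r(1+w^{-2})^{r/2}\le\Gamma$.

If $w\ge c_0/d$, we separate the all-ones point. Since $(1+z)^2\le(1+\Lambda)(1+z^2/\Lambda)$, it contributes
\[
\delta^a|1+z|^r=\{d^2(1+z)^2\}^{r/2}\le(1+\delta^{3/2})^{-r/2}\,\Gamma .
\]
The other points contribute $O(1+\delta^2w^r)$. This is $O(\delta^2)\Gamma$, because $w^{-r}=O(\delta^a)$ and $a\ge2$. As $\delta^2=o(\delta^{3/2})$, inequality \eqref{eq:dual} holds in this case too.
\end{proof}

\end{document}
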